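# A Lie Theoretic Criterion for Effective Generators of Controlled Open Quantum Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the effective generators (principal logarithms) of the channels which a finite-dimensional Markovian system produces under coherent control and switching between finitely many noise processes. For every Lie wedge containing the Lie wedge of the system, we give a necessary and sufficient condition for it to contain the effective generators of all reachable channels near the identity. For a single noise process, the condition is that the drift be an interior point of the intersection of that wedge with the system algebra.

Firstly, applied to the system's own wedge, this extends O'Meara's theorem on Lie semialgebras to switched noise and non-closed control groups.

Secondly, applied to the wedge of all Lindblad generators, it gives a finite test for the effective generators near the identity to be of Lindblad form. If the test fails, and a continuous symmetry is excluded, then some waveform has no Lindblad logarithm on any branch at all sufficiently high frequencies.

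Thirdly, for a single noise process under full Hamiltonian control we also treat channels far from the identity. They can all be time-independent Markovian only for reset noise. For a qubit this happens exactly when the reset state has Bloch radius at most $2/\pi$.

## Introduction

A quantum system which is steered while it relaxes follows a time-dependent master equation. One would often like to replace this equation by a single effective generator. Closed systems always have an effective Hamiltonian, but a product of Markovian channels need not have any logarithm of Lindblad form [17].

Dirr, Helmke, Kurniawan and Schulte-Herbrüggen [3] connected this problem to *Lie semialgebras*, the wedges that are locally closed under Baker-Campbell-Hausdorff (BCH) multiplication [6]. O'Meara [11, Thm. 15] then characterised the coherently controlled systems whose Lie wedge is a semialgebra, assuming one fixed noise process and a closed control group. The answer is that the controls must have no effect on the drift; see also the recent account in [16].

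That theorem requires the effective generator to lie in the system's own wedge. A channel is time-independent Markovian, however, as soon as it is generated by *some* Lindblad operator. This weaker requirement is the existence problem for Floquet Lindbladians, which has been studied numerically and by truncated high-frequency expansions [13, 14, 10]. For classical Markov chains, Sumner [15] gave a Lie algebraic closure criterion, but there the logarithm is allowed to violate positivity.

Our main result, Theorem 1, decides the question near the identity for *every* Lie wedge containing that of the system. The semialgebra theorem is the case of the smallest such wedge, and the Floquet problem is the case of the Lindblad wedge.

The paper is organised as follows. Section 1 fixes notation, and Section 2 proves two general facts on logarithms of products. Section 3 contains the criterion and its two applications, Theorems 2 and 3. In Section 4 we assume full Hamiltonian control and pass to the whole reachable set (Theorem 4). Section 5 gives examples.

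## 1 Background

### 1.1 Wedges and Semigroups

Throughout, $N\ge2$. The Hermitian matrices $\mathfrak{her}(N)$, and the traceless ones $\mathfrak{her}_0(N)$, carry the Hilbert-Schmidt product. For linear maps on $\mathfrak{her}(N)$, we write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert-Schmidt norm and $\mathrm{Tr}$ for the trace. The symbol $\log$ denotes the power series at $\mathbb 1$.

A *wedge* $\mathfrak c$ is a closed convex cone. It is a *Lie wedge* if $e^X\mathfrak c\,e^{-X}=\mathfrak c$ for all $X$ in its edge $\mathfrak c\cap-\mathfrak c$, and *relatively invariant* if this holds for all $X\in\mathfrak c$. It is a *Lie semialgebra* if $\log(e^Xe^Y)\in\mathfrak c$ for all $X,Y\in\mathfrak c$ near zero. We use two facts from [6]. Relatively invariant wedges are semialgebras. For a closed matrix semigroup $\mathbf S\ni\mathbb 1$, the set
$$L(\mathbf S):=\{X\mid e^{tX}\in\mathbf S\text{ for all }t\ge0\}$$
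is a Lie wedge whose edge is a Lie algebra.

The smallest face of $\mathfrak c$ containing a point $X$ has the linear span
$$F_X\mathfrak c:=\{Z\mid X\pm\epsilon Z\in\mathfrak c\text{ for some }\epsilon>0\}.$$
By convexity, for every subspace $\mathfrak h\ni X$,
$$X\text{ is an interior point of }\mathfrak c\cap\mathfrak h\text{ relative to }\mathfrak h\iff\mathfrak h\subseteq F_X\mathfrak c. \tag{1.1}$$

### 1.2 Lindblad-Kossakowski Operators

Let $\mathfrak g^{LK}$ be the Lie algebra of linear maps on $\mathfrak{her}(N)$ with image in $\mathfrak{her}_0(N)$. Fix an orthonormal basis $(B_j)$ of $\mathfrak{sl}(N,\mathbb C)$. By [5], each $Z\in\mathfrak g^{LK}$ splits uniquely as
$$Z=\mathrm i\,\mathrm{ad}_H+Z^\circ,\qquad Z^\circ(\rho)=\sum_{j,l}a_{jl}\big(B_j\rho B_l^\dagger-\tfrac12\{B_l^\dagger B_j,\rho\}\big),$$
with $H\in\mathfrak{her}_0(N)$ and $(a_{jl})$ Hermitian. The dissipative part $Z^\circ$ is orthogonal to the space $\mathrm{ad}_{\mathfrak{su}(N)}$ of *Hamiltonian generators* [11, Lemma 1.3.1].

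We regard the GKS-matrix $(a_{jl})$ as an operator $C(Z)$ on $\mathfrak{sl}(N,\mathbb C)$. The map $C$ is linear and equivariant under unitary conjugation. The Lindblad generators form the Lie wedge $\mathfrak w^{LK}=\{Z\mid C(Z)\ge0\}$ [5, 9], and $\mathbf{TIM}:=\exp\mathfrak w^{LK}$ is the set of *time-independent Markovian* channels. Since $\mathrm{Tr}\,Z=-N\,\mathrm{tr}\,C(Z)$, we have
$$\mathrm{Tr}\,Z\le0\quad\text{and}\quad\|Z^\circ\|\le\mathrm{const}\cdot|\mathrm{Tr}\,Z|\qquad\text{for }Z\in\mathfrak w^{LK}. \tag{1.2}$$

### 1.3 Controlled Systems

Fix Hamiltonian generators $A_1,\dots,A_m$, where $m\ge0$, and drift terms $D_1,\dots,D_r\in\mathfrak w^{LK}$ with $D_i^\circ\ne0$. We consider
$$(\Sigma)\qquad\dot T=\Big(D_{i(t)}+\sum_{j=1}^mu_j(t)A_j\Big)T,\qquad T(0)=\mathbb 1,$$
with piecewise constant $u(t)\in\mathbb R^m$ and $i(t)\in\{1,\dots,r\}$. For $r=1$ we write $D:=D_1$. This is the setting of [11], where generators carry the opposite sign.

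Let $\overline{\mathbf P}_\Sigma$ be the closure of the reachable set in $GL(\mathfrak{her}(N))$, and put $\mathfrak w_\Sigma:=L(\overline{\mathbf P}_\Sigma)$. The control algebra is $\mathfrak k_c:=\langle A_1,\dots,A_m\rangle_{\rm Lie}$. Let $\mathbf K$ be the closure of the group generated by $\exp\mathfrak k_c$. It is a compact connected group of isometries, with Lie algebra $\mathfrak k\supseteq\mathfrak k_c$. We write $\mathcal O(X):=\{kXk^{-1}\mid k\in\mathbf K\}$, and $X^\perp$ for the component of $X$ orthogonal to $\mathfrak k$.

For nonempty $I\subseteq\{1,\dots,r\}$, put
$$D_I:=\sum_{i\in I}D_i,\qquad\mathfrak g_I:=\langle A_1,\dots,A_m,\ D_i\ (i\in I)\rangle_{\rm Lie}.$$
For $r=1$ the latter is the system algebra $\mathfrak g_\Sigma$. Both $\mathfrak k_c$ and $\mathfrak g_I$ are invariant under conjugation by $\exp\mathfrak k_c$, hence by $\mathbf K$. Therefore
$$\mathcal O(D_i)\subseteq\mathfrak g_I\ \ (i\in I),\qquad[\mathfrak k,\mathfrak g_I]\subseteq\mathfrak g_I,\qquad[\mathfrak k,\mathfrak k_c]\subseteq\mathfrak k_c. \tag{1.3}$$

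Finally, let $\mathbf P'$ be the semigroup generated by $\mathbf K$ and the $e^{tD_i}$, $t\ge0$. Its closure is $\overline{\mathbf P}_\Sigma$, by the Trotter formula and $e^{uA_j}=\lim_{t\downarrow0}e^{tD_1+uA_j}$.

## 2 General Theory of Logarithms of Products

We begin with an estimate for the BCH series which is uniform in the number of factors.

**Lemma 2.1.** *Let each of the matrices $Z_0,\dots,Z_n$ carry a colour. Let $z_i$ be the sum of the norms of those of colour $i$, and suppose $z:=\sum_iz_i\le\frac12$. Then*
$$\log(e^{Z_0}\cdots e^{Z_n})=\sum_lZ_l+\sum_JQ_J,\qquad\|Q_J\|\le8z\min_{i\in J}z_i.$$
*Here $J$ runs over the nonempty sets of colours, and $Q_J$ is a convergent sum of iterated brackets of length at least two in which exactly the colours in $J$ occur.*

*Proof.* Expand the logarithm into words in the $Z_l$. This series is majorised, multidegree by multidegree, by $-\log(2-e^{\|Z_0\|+\dots+\|Z_n\|})$, which converges since $z<\log2$. By the BCH theorem, the part of any given multidegree is a combination of iterated brackets of that multidegree. Let $Q_J$ collect the parts of degree at least two which involve exactly the colours in $J$.

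Put $\phi(z):=-\log(2-e^z)-z$. The terms of degree at least two involving colour $i$ have total norm at most $\phi(z)-\phi(z-z_i)\le z_i\phi'(z)$. As $\phi'$ is convex with $\phi'(0)=0$ and $\phi'(\frac12)<4$, this is at most $8zz_i$. □

A *protocol* in the matrices $X_1,\dots,X_p$ is a finite sequence of indices $i_l$ and durations $t_l>0$. Its *mean* is $\sum_lt_lX_{i_l}$, and on the time scale $\epsilon$ it produces
$$T(\epsilon):=e^{\epsilon t_nX_{i_n}}\cdots e^{\epsilon t_1X_{i_1}}.$$

The next result is the key to necessity. An obstruction may first appear in a bracket of high order, and one must show that positive durations can give it the unfavourable sign. We exploit the quadratic growth of the central term in a Heisenberg group, a familiar device for subsemigroups of nilpotent groups. See [6, 1] for that theory and [4] for related sign arguments on BCH terms.

**Proposition 2.2.** *Let $X_1,\dots,X_p$ lie in a wedge $\mathfrak c$ and generate the Lie algebra $\mathfrak h$. Suppose that $X_1+\dots+X_p$ is not an interior point of $\mathfrak c\cap\mathfrak h$ relative to $\mathfrak h$. Then there is a protocol in $X_1,\dots,X_p$ such that $\log T(\epsilon)\notin\mathfrak c$ for all sufficiently small $\epsilon>0$. Its mean can be chosen in any prescribed dense subset of $\mathrm{span}\{X_1,\dots,X_p\}$.*

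*Proof.* There is a nonzero linear form $\lambda$ on $\mathfrak h$ which is nonnegative on $\mathfrak c\cap\mathfrak h$ and vanishes at $\sum_iX_i$. Hence $\lambda(X_i)=0$ for all $i$. Let $d\ge2$ be the least length of an iterated bracket of the $X_i$ on which $\lambda$ does not vanish.

Let $\mathfrak n=\mathfrak n_1\oplus\dots\oplus\mathfrak n_d$ be the free nilpotent Lie algebra of step $d$ on generators $x_1,\dots,x_p$. It is a connected Lie group under the BCH product $\star$. For $w\in\mathfrak n$, define $\mu(w)$ by substituting $X_i$ for $x_i$ in the degree $d$ component of $w$ and applying $\lambda$. A protocol determines $w:=(t_nx_{i_n})\star\dots\star(t_1x_{i_1})$. By minimality of $d$,
$$\lambda(\log T(\epsilon))=\epsilon^d\mu(w)+O(\epsilon^{d+1}). \tag{2.1}$$
Since $\log T(\epsilon)\in\mathfrak h$, it suffices to find a protocol with $\mu(w)<0$.

The elements $w$ obtained from protocols form a semigroup $S\subseteq\mathfrak n$. It has nonempty interior, because a bracket-generating family of vector fields reaches an open set in positive time (Krener's theorem [8]). As $\mathfrak n_d=[\mathfrak n_1,\mathfrak n_{d-1}]$, there is $y\in\mathfrak n_{d-1}$ for which the linear form $x\mapsto\mu([x,y])$ is nonzero. Choose an interior point $x$ of $S$ outside its kernel. After replacing $y$ by a small positive or negative multiple, we have $x+y\in S$ and $\mu([x,y])<0$.

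The bracket $[x,y]\in\mathfrak n_d$ is central. Hence, for each positive integer $q$, the semigroup $S$ contains
$$(qx)\star(q(x+y))=q(2x+y)+\tfrac{q^2}{2}[x,y].$$
For large $q$, the form $\mu$ is negative on this element.

Finally, $\mu(w)$ is continuous in the durations. We may thus append $X_1,\dots,X_p$ with arbitrary small durations, and the resulting means fill an open subset of the span. □

## 3 Application to Quantum Control

### 3.1 The Associated Lie Wedge

**Lemma 3.1.** *There is a constant $c$ such that every $T\in\mathbf P'$ close enough to $\mathbb 1$ satisfies*
$$\log T=A+\sum_is_iY_i+\sum_IQ_I,$$
*where $A\in\mathfrak k$, $Y_i\in\mathrm{conv}\,\mathcal O(D_i)$, $Q_I\in\mathfrak g_I$, and*
$$0\le s_i\le c\|T-\mathbb 1\|,\qquad\|Q_I\|\le c\|T-\mathbb 1\|\,s_I,\qquad s_I:=\min_{i\in I}s_i.$$

*Proof.* Moving all factors from $\mathbf K$ to the left gives $T=k\,e^{t_nZ_n}\cdots e^{t_1Z_1}$ with $k\in\mathbf K$ and $Z_l\in\mathcal O(D_{i_l})$. Let $s_i$ be the sum of the $t_l$ with $i_l=i$. Then $\det T=\exp(\sum_is_i\mathrm{Tr}\,D_i)$, and every $\mathrm{Tr}\,D_i$ is negative. Hence $s_i=O(\|T-\mathbb 1\|)$, and consequently $k-\mathbb 1=O(\|T-\mathbb 1\|)$. As $\mathbf K$ is closed, $A:=\log k$ lies in $\mathfrak k$.

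Apply Lemma 2.1, giving $A$ the colour $0$ and $t_lZ_l$ the colour $i_l$. The colour set $\{0\}$ contributes nothing. The contributions of $I$ and $I\cup\{0\}$ lie in $\mathfrak g_I$ by Eqn. (1.3), and we call their sum $Q_I$. □

The following consequence was obtained in [11, Thm. 13] for $r=1$ and a closed control group.

**Proposition 3.2.** $\mathfrak w_\Sigma=\mathfrak k+\sum_i\mathbb R_0^+\,\mathrm{conv}\,\mathcal O(D_i)$.

*Proof.* The right-hand side $\mathfrak w$ is contained in $\mathfrak w_\Sigma$, since the latter is a Lie wedge containing $\mathfrak k$ and the $D_i$. Moreover $\mathfrak w$ is closed, since the trace vanishes on $\mathfrak k$ and is negative on the compact sets $\mathrm{conv}\,\mathcal O(D_i)$. By Lemma 3.1 and continuity, $\mathrm{dist}(\log T,\mathfrak w)=O(\|T-\mathbb 1\|^2)$ for $T\in\overline{\mathbf P}_\Sigma$ near $\mathbb 1$. For $Z\in\mathfrak w_\Sigma$, take $T=e^{tZ}$, divide by $t$ and let $t\downarrow0$. This gives $Z\in\mathfrak w$. □

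### 3.2 The Interior Point Criterion

A *protocol of amplitude $\eta$* is one in the generators $D_i$ and $D_i\pm\eta A_j$.

**Theorem 1.** *Let $(\Sigma)$ be as in Section 1.3, and let $\mathfrak c\supseteq\mathfrak w_\Sigma$ be any Lie wedge. Then the following are equivalent:*

1. *$\log T\in\mathfrak c$ for all $T\in\overline{\mathbf P}_\Sigma$ in some neighbourhood of $\mathbb 1$.*
2. *For some $\eta>0$, each protocol of amplitude $\eta$ satisfies $\log T(\epsilon)\in\mathfrak c$ for all sufficiently small $\epsilon$.*
3. *For each nonempty $I$, the element $D_I$ is an interior point of $\mathfrak c\cap\mathfrak g_I$ relative to $\mathfrak g_I$. Equivalently, $\mathfrak g_I\subseteq F_{D_I}\mathfrak c$.*

*If (3) fails, then for every $\eta>0$ some protocol of amplitude $\eta$ has $\log T(\epsilon)\notin\mathfrak c$ for all sufficiently small $\epsilon$.*

*Proof.* (1) ⇒ (2) is immediate.

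(2) ⇒ (3). Suppose (3) fails for $I$. The elements $D_i$ and $D_i\pm\eta A_j$ with $i\in I$ lie in $\mathfrak c$, generate $\mathfrak g_I$, and sum to $(2m+1)D_I$. Proposition 2.2 gives the last assertion of the theorem, so (2) fails.

(3) ⇒ (1). Choose $\delta>0$ such that $D_I+Z\in\mathfrak c$ for all $I$ and all $Z\in\mathfrak g_I$ with $\|Z\|\le\delta$. Put $\beta:=\delta/\max_i\|D_i\|$. By Eqn. (1.3), we have $D_i-\beta k^{-1}D_ik\in\mathfrak c$ for all $k\in\mathbf K$. The edge of $\mathfrak c$ contains $\mathfrak k$, so $\mathfrak c$ is invariant under conjugation by $\mathbf K$. Conjugating by $k$ and taking convex combinations gives
$$Y-\beta D_i\in\mathfrak c\qquad\text{for all }Y\in\mathrm{conv}\,\mathcal O(D_i). \tag{3.1}$$
For $T\in\mathbf P'$ near $\mathbb 1$, rearrange the formula of Lemma 3.1 as
$$\log T=A+\sum_is_i(Y_i-\beta D_i)+\beta\sum_i\Big(s_i-2^{-r}\sum_{I\ni i}s_I\Big)D_i+\sum_I\big(2^{-r}\beta s_ID_I+Q_I\big).$$
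The element $A$ lies in $\mathfrak c$, and so does the first sum by Eqn. (3.1). The second sum has nonnegative coefficients, since $s_I\le s_i$ for $i\in I$. Each term of the third sum lies in $\mathfrak c$ once $c\|T-\mathbb 1\|\le2^{-r}\beta\delta$. Thus $\log T\in\mathfrak c$, and this extends to $\overline{\mathbf P}_\Sigma$ because $\mathfrak c$ is closed. □

### 3.3 Lie Semialgebras

We first record a form of first-order averaging which needs no bound on the Hamiltonian.

**Lemma 3.3.** *Let $k\in\mathbf K$ and $X\perp\mathfrak k$. Suppose that $ke^{\epsilon X}=\exp(A^\epsilon+\epsilon B^\epsilon)$ for all small $\epsilon>0$, where $A^\epsilon\in\mathfrak k$ and the $B^\epsilon\perp\mathfrak k$ are bounded. Then, as $\epsilon\to0$,*
$$e^{A^\epsilon}\to k\qquad\text{and}\qquad\bar B^\epsilon:=\int_0^1e^{-sA^\epsilon}B^\epsilon e^{sA^\epsilon}\,ds\to X.$$

*Proof.* The $e^{sA^\epsilon}$ are isometries, so the Dyson series gives $\exp(A^\epsilon+\epsilon B^\epsilon)=e^{A^\epsilon}(\mathbb 1+\epsilon\bar B^\epsilon+O(\epsilon^2))$, uniformly in $A^\epsilon$. Hence
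$$k^{-1}e^{A^\epsilon}=\mathbb 1+\epsilon(X-\bar B^\epsilon)+O(\epsilon^2).$$
This element belongs to $\mathbf K$, so its logarithm lies in $\mathfrak k$. As $X-\bar B^\epsilon\perp\mathfrak k$, we get $X-\bar B^\epsilon=O(\epsilon)$. □

**Theorem 2.** *(a) The wedge $\mathfrak w_\Sigma$ is a Lie semialgebra if and only if each of its faces spans a Lie algebra. In that case $\mathfrak w_\Sigma=\mathfrak k+\sum_i\mathbb R_0^+D_i$, and $\mathfrak w_\Sigma\cap\mathfrak k^\perp$ commutes with $\mathfrak k$.*

*(b) For $r=1$ the following are equivalent:*

1. *$\mathfrak w_\Sigma$ is a Lie semialgebra.*
2. *$\mathfrak w_\Sigma$ is relatively invariant.*
3. *$\mathfrak w_\Sigma=\mathfrak k\oplus\mathbb R_0^+D$.*
4. *$[\mathfrak k_c,D]\subseteq\mathfrak k_c$.*
5. *$\overline{\mathbf P}_\Sigma=\exp\mathfrak w_\Sigma$.*

*Proof.* (a) Take $\mathfrak c=\mathfrak w_\Sigma$ in Theorem 1. Condition (1) there implies the semialgebra property, which implies condition (2) by induction on the number of factors. So $\mathfrak w_\Sigma$ is a semialgebra exactly when $\mathfrak g_I\subseteq F_{D_I}\mathfrak w_\Sigma$ for all $I$. This holds if all faces span Lie algebras, since $F_{D_I}\mathfrak w_\Sigma$ contains $\mathfrak k$ and the $D_i$ with $i\in I$.

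Conversely, assume these inclusions. By Proposition 3.2, the cone $\mathfrak w_\Sigma\cap\mathfrak k^\perp$ is generated by the orbits $\mathcal O(D_i^\perp)$, and its section $\mathrm{Tr}=-1$ is compact. It is therefore generated by the orbits of those $D_i^\perp$ which span extreme rays. For such an $i$, we have $F_{D_i}\mathfrak w_\Sigma=\mathfrak k\oplus\mathbb RD_i^\perp$, and Eqn. (1.3) gives $[\mathfrak k,D_i^\perp]\subseteq\mathbb RD_i^\perp$. Commutators are traceless while $D_i^\perp$ is not, so $[\mathfrak k,D_i^\perp]=0$. This proves the stated form of $\mathfrak w_\Sigma$.

Every face is now of the form $\mathfrak k+\sum_{i\in I}\mathbb R_0^+D_i$. If $I$ is empty, its span is $\mathfrak k$. Otherwise its span contains $F_{D_I}\mathfrak w_\Sigma\supseteq\mathfrak g_I$, and so equals the Lie algebra $\mathfrak k+\mathfrak g_I$.

(b) Put $X:=D^\perp$, and let $(*)$ be the condition $[\mathfrak k,X]=0$.

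Under $(*)$, Proposition 3.2 gives (3), and (2) and (1) follow. Eqn. (1.3) gives (4). Moreover $\mathbf K\exp(\mathbb R_0^+X)$ is a semigroup, closed in $GL(\mathfrak{her}(N))$, so it equals $\overline{\mathbf P}_\Sigma$. Since $\mathbf K=\exp\mathfrak k$, we obtain (5).

Conversely, (2) implies (1), which implies $(*)$ by part (a). Under (3), the orbit $\mathcal O(X)$ lies on a ray and on a sphere, which gives $(*)$. Under (4), we have $[\mathfrak k_c,X]\subseteq\mathfrak k\cap\mathfrak k^\perp=\{0\}$, which gives $(*)$ by density.

Finally, assume (5) and fix $k\in\mathbf K$. By Proposition 3.2 and a comparison of determinants, $ke^{\epsilon X}=\exp(A^\epsilon+\epsilon B^\epsilon)$ with $A^\epsilon\in\mathfrak k$ and $B^\epsilon\in\mathrm{conv}\,\mathcal O(X)$. Put $B^\epsilon(s):=e^{-sA^\epsilon}B^\epsilon e^{sA^\epsilon}$. Since $\|B^\epsilon(s)\|_2\le\|X\|_2$, Lemma 3.3 gives
$$\int_0^1\|B^\epsilon(s)-X\|_2^2\,ds\le2\|X\|_2^2-2\langle\bar B^\epsilon,X\rangle\to0.$$
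So there are $s_\epsilon\in[0,\frac12]$ such that both $B^\epsilon(s_\epsilon)$ and $B^\epsilon(s_\epsilon+\frac12)$ tend to $X$. Hence $e^{-A^\epsilon/2}Xe^{A^\epsilon/2}\to X$. Applying this twice gives $k^{-1}Xk=X$, which is $(*)$. □

**Remark 1.** In [11, Thm. 15], condition (4) reads $[\mathfrak k_c,D]=0$. This is correct when $D\perp\mathfrak k$, but too strong in general. The depolarised qubit of [11, Eqns. (4.43) and (4.44)] has a semialgebra, although its drift Hamiltonian does not commute with the controls.

For polyhedral wedges, the face condition in (a) restates the tangent space criterion of [6]. That exponential semigroups have semialgebras as Lie wedges is known for *reduced* semigroups [7], a hypothesis which we do not need here.

### 3.4 Time-Independent Markovian Channels Near the Identity

Let $\mathcal V_I:=\mathrm{range}\,C(D_I)$. This is the span of the traceless parts of the Lindblad terms of the $D_i$, $i\in I$. Consider the *range condition*
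$$(R)\qquad\mathrm{range}\,C(Z)\subseteq\mathcal V_I\quad\text{for all nonempty }I\text{ and all }Z\in\mathfrak g_I.$$
It is enough to check it on a basis of each $\mathfrak g_I$.

**Theorem 3.** *(a) One has $\log T\in\mathfrak w^{LK}$ for all $T\in\overline{\mathbf P}_\Sigma$ near $\mathbb 1$ if and only if $(R)$ holds.*

*(b) Suppose that $(R)$ fails for $I$, and that some element of $\mathrm{span}\{A_1,\dots,A_m,\ D_i\ (i\in I)\}$ commutes with no nonzero Hamiltonian generator. Then for every $\eta>0$ there is a protocol of amplitude $\eta$ with $T(\epsilon)\notin\mathbf{TIM}$ for all sufficiently small $\epsilon>0$.*

*Proof.* (a) Let $C_0\ge0$ and let $C_1$ be Hermitian. Then $C_0\pm\epsilon C_1\ge0$ for some $\epsilon>0$ exactly when $\mathrm{range}\,C_1\subseteq\mathrm{range}\,C_0$. So $(R)$ is condition (3) of Theorem 1 for $\mathfrak c=\mathfrak w^{LK}$.

(b) The elements of the span which commute with a nonzero Hamiltonian generator form a proper algebraic subset. Apply Proposition 2.2 as in the proof of Theorem 1, choosing the mean $X$ outside this subset. Then $\log T(\epsilon)\notin\mathfrak w^{LK}$ for all small $\epsilon$.

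Suppose that $T(\epsilon)=e^{L_\epsilon}$ with $L_\epsilon\in\mathfrak w^{LK}$ along a sequence $\epsilon\to0$. Then $L_\epsilon\ne\log T(\epsilon)$, which forces $\|L_\epsilon\|\ge\log2$. On the other hand, $e^{\mathrm{Tr}L_\epsilon}=\det T(\epsilon)\to1$, so $L_\epsilon^\circ\to0$ by Eqn. (1.2). A subsequence of $L_\epsilon/\|L_\epsilon\|$ therefore converges to a nonzero Hamiltonian generator $A$. Since $L_\epsilon$ commutes with $(T(\epsilon)-\mathbb 1)/\epsilon\to X$, we get $[A,X]=0$. This contradicts the choice of $X$. □

In particular, $(R)$ holds whenever all the $C(D_i)$ are positive definite. For accessible systems with $r=1$ this is also necessary, because $\mathfrak g_\Sigma$ then contains the isotropic depolarising generator. By contrast, the wedge of such a system is never a semialgebra [11, Cor. 5.3.2].

## 4 Systems Satisfying Condition (H)

In this section $r=1$, and we assume full Hamiltonian control:
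$$(H)\qquad\mathfrak k_c=\mathrm{ad}_{\mathfrak{su}(N)}.$$
For a matrix $\sigma$, put $\Pi_\sigma(\rho):=\mathrm{tr}(\rho)\,\sigma$. If $\sigma$ is Hermitian with trace one, the *reset generator* $R_\sigma:=\Pi_\sigma-\mathbb 1$ is orthogonal to $\mathfrak k$. It lies in $\mathfrak w^{LK}$ exactly when $\sigma\ge0$, since $e^{tR_\sigma}=e^{-t}\mathbb 1+(1-e^{-t})\Pi_\sigma$.

**Theorem 4.** *Let $r=1$ and assume (H).*

*(a) All channels of $\overline{\mathbf P}_\Sigma$ in some neighbourhood of $\mathbb 1$ lie in $\mathbf{TIM}$ if and only if $C(D)$ is positive definite.*

*(b) If $\overline{\mathbf P}_\Sigma\subseteq\mathbf{TIM}$, then $D^\circ=\gamma R_\sigma$ for some $\gamma>0$ and some density matrix $\sigma$.*

*(c) Conversely, $\overline{\mathbf P}_\Sigma\subseteq\mathbf{TIM}$ if $D^\circ=\gamma R_\sigma$ with*
$$\Big\|\sigma-\tfrac1N\mathbb 1_N\Big\|_2\le\varrho_N:=\frac{\sin(\pi/N)}{\pi(1-1/N)\sqrt{N(N-1)}}.$$

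*(d) For $N=2$ this bound is also necessary. Thus $\overline{\mathbf P}_\Sigma\subseteq\mathbf{TIM}$ if and only if $D^\circ=\gamma R_\sigma$, where $\sigma$ has Bloch radius at most $2/\pi$.*

The proof needs some preparation. The semigroup $\overline{\mathbf P}_\Sigma$ depends only on the orbit $\mathcal O(D^\circ)$. We may therefore assume that $D=D^\circ$ and that the $A_j$ span $\mathfrak k$, and we may replace $D$ by any conjugate.

For $\theta\in\mathbb R^N$, put $A(\theta):=\mathrm i\,\mathrm{ad}_{\mathrm{diag}\,\theta}$. Every linear map $Z$ on $\mathbb C^{N\times N}$ is a sum of weight components $Z_\chi$ with
$$[A(\theta),Z_\chi]=\mathrm i\langle\chi,\theta\rangle Z_\chi,\qquad\chi=e_a+e_b-e_c-e_d.$$
Let $M$ be the complex span of $\mathcal O(D)$. For each weight $\chi$ of $M$, the function $k\mapsto(kDk^{-1})_\chi$ is real analytic and not identically zero on the connected group $\mathbf K$. After a conjugation we may thus assume
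$$D_\chi\ne0\quad\text{for every weight }\chi\text{ of }M. \tag{4.1}$$
Finally, put $g(\omega):=\int_0^1e^{-\mathrm is\omega}ds$, so that $|g(\omega)|=|2\sin(\omega/2)/\omega|$.

**Lemma 4.1.** *Suppose $D=D^\circ$ and $\overline{\mathbf P}_\Sigma\subseteq\mathbf{TIM}$. Let $\theta\in\mathbb R^N$ be such that the numbers $e^{\mathrm i\theta_a}$ are distinct. Then there are $\theta^\epsilon\in\mathbb R^N$ and bounded $B^\epsilon\in\mathfrak w^{LK}$ such that, as $\epsilon\to0$,*
$$e^{\mathrm i(\theta_a^\epsilon-\theta_b^\epsilon)}\to e^{\mathrm i(\theta_a-\theta_b)}\quad\text{for all }a,b,\qquad g(\langle\chi,\theta^\epsilon\rangle)\,B^\epsilon_\chi\to D_\chi\quad\text{for all }\chi.$$

*Proof.* Write $e^{A(\theta)}e^{\epsilon D}=\exp(A^\epsilon+\epsilon B^\epsilon)$, where $A^\epsilon=\mathrm i\,\mathrm{ad}_{H_\epsilon}$ and $B^\epsilon\in\mathfrak w^{LK}$ is orthogonal to $\mathfrak k$. Determinants give $\mathrm{Tr}\,B^\epsilon=\mathrm{Tr}\,D$, so $B^\epsilon$ is bounded by Eqn. (1.2), and Lemma 3.3 applies.

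Up to a phase, $e^{\mathrm iH_\epsilon}$ converges to $\mathrm{diag}(e^{\mathrm i\theta_a})$, which has simple spectrum. Hence $H_\epsilon$ is diagonalised by unitaries tending to the identity. Conjugating $A^\epsilon$ and $B^\epsilon$ by these preserves both limits in Lemma 3.3 and makes $A^\epsilon=A(\theta^\epsilon)$. Now take weight components. □

*Proof of Theorem 4(a).* If $C(D)>0$, apply Theorem 3(a). Otherwise $\mathrm{range}\,C(D)$ is a nonzero proper subspace of the irreducible module $\mathfrak{sl}(N,\mathbb C)$, so it is not $\mathbf K$-invariant. As $\mathcal O(D)\subseteq\mathfrak g_\Sigma$, condition $(R)$ fails. Also $\mathfrak k$ acts nontrivially on $M$, hence faithfully, because it is simple.

Let $\theta$ have distinct entries. A Hamiltonian generator commuting with $A(\theta)+D$ commutes with both summands, since it preserves $\mathfrak k$ and $\mathfrak k^\perp$. So it equals some $A(\theta')$. By Eqn. (4.1), $\langle\chi,\theta'\rangle=0$ for all weights of $M$, and thus $A(\theta')=0$. Theorem 3(b) now applies. □

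*Proof of Theorem 4(b).* We proceed in three steps.

*Step 1: every nonzero weight of $M$ is a root $e_a-e_b$.* Apply Lemma 4.1 with $\theta_a=2\pi a/N$. Let $\chi$ be a weight of $M$ with $\langle\chi,\theta\rangle\in2\pi\mathbb Z$. Then $e^{\mathrm i\langle\chi,\theta^\epsilon\rangle}\to1$, while $|g(\langle\chi,\theta^\epsilon\rangle)|$ is bounded below by Eqn. (4.1). Hence
$$\langle\chi,\theta^\epsilon\rangle\to0. \tag{4.2}$$

Suppose that $M$ has a nonzero weight which is not a root. For $N=2$ it is $\pm2(e_1-e_2)$. Then Eqn. (4.2) contradicts $e^{\mathrm i(\theta_1^\epsilon-\theta_2^\epsilon)}\to-1$.

Now let $N\ge3$. The weight is $e_a+e_b-e_c-e_d$ with $\{a,b\}\cap\{c,d\}=\emptyset$. The weights of $M$ are stable under permutations, and under negation because $M$ is spanned by real maps. By the root string property, they are also stable under $\chi\mapsto\chi-e_p+e_q$ whenever $\chi_p>\chi_q$. Using this to split repeated indices, we find that $e_1+e_2-e_3-e_4$ is a weight if $N\ge4$, and that $2e_1-e_2-e_3$ is a weight if $N=3$. In either case all the vectors
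$$e_a-e_{a+1}-e_{a+2}+e_{a+3}\qquad(\text{indices mod }N)$$
are weights, and Eqn. (4.2) applies to them. With $\delta_a:=\theta^\epsilon_{a+2}-\theta^\epsilon_a$, it says that $\delta_{a+1}-\delta_a\to0$. Since $\sum_a\delta_a=0$, each $\delta_a$ tends to zero. This contradicts $e^{\mathrm i\delta_a}\to e^{4\pi\mathrm i/N}\ne1$.

*Step 2: the form of $D$ on traceless matrices.* By Step 1, $M$ is a sum of trivial and adjoint representations. The invariant trilinear forms on $\mathfrak{sl}(N,\mathbb C)$ are spanned by $\mathrm{tr}(XYZ)$ and $\mathrm{tr}(XZY)$ [12]. Together with Schur's lemma and $D\perp\mathfrak k$, this gives
$$D|_{\mathfrak{her}_0(N)}=-\gamma\mathbb 1+S_F,\qquad S_F(\rho):=\{F,\rho\}-\tfrac2N\mathrm{tr}(F\rho)\mathbb 1_N,$$
for some $\gamma\in\mathbb R$ and $F\in\mathfrak{her}_0(N)$. The map $S_F$ is symmetric. It is also traceless, since $F\mapsto\mathrm{Tr}\,S_F$ is an invariant linear form. Hence $\gamma>0$.

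*Step 3: $S_F=0$.* Suppose not. Restrict the elements of $\overline{\mathbf P}_\Sigma$ to $\mathfrak{her}_0(N)$, rescale them by positive numbers to determinant one, and let $\mathbf S$ be the closure of the resulting semigroup. The Lie wedge $L(\mathbf S)$ contains $\mathfrak k$ and $S_F$.

The unitary orbit of $F$ spans $\mathfrak{her}_0(N)$ and has barycentre zero, so it generates $\mathfrak{her}_0(N)$ as a convex cone. Thus the edge of $L(\mathbf S)$ contains $S_G$ for all $G\in\mathfrak{her}_0(N)$. A direct computation gives
$$[S_G,S_{G'}](\rho)=[[G,G'],\rho]-\tfrac4N\big(\mathrm{tr}(G'\rho)\,G-\mathrm{tr}(G\rho)\,G'\big).$$
The first term comes from $\mathfrak k$. So the edge contains all of $\mathfrak{so}(\mathfrak{her}_0(N))$.

Choose two eigenvectors of $S_F$ with different eigenvalues, and let $O$ be the rotation by $\pi$ in their plane. Then $Oe^{S_F}\in\mathbf S$ has a simple negative eigenvalue. This property is open, so some $T\in\overline{\mathbf P}_\Sigma$ has it on $\mathfrak{her}_0(N)$. Such a map has no real logarithm (cf. [2]): a logarithm would preserve the eigenline and act on it by a real scalar. This contradicts $T\in\mathbf{TIM}$.

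Thus $D=\gamma R_\sigma$ with $\sigma=\frac1N(\mathbb 1_N+\gamma^{-1}D(\mathbb 1_N))$. Finally, $\sigma\ge0$ because $D\in\mathfrak w^{LK}$. □

*Proof of Theorem 4(c).* Consider the maps
$$T=e^{-t}k+(1-e^{-t})\Pi_\tau,$$
where $t\ge0$, $k\in\mathbf K$, and $\tau$ is Hermitian of trace one with $\|\tau-\frac1N\mathbb 1_N\|_2\le\varrho_N$. They form a closed subsemigroup of $GL(\mathfrak{her}(N))$ containing $\mathbf P'$, and hence $\overline{\mathbf P}_\Sigma$. We show that each such $T$ lies in $\mathbf{TIM}$. This is clear for $t=0$, so let $t>0$.

Write $k=e^{-\mathrm i\,\mathrm{ad}_H}$. By cutting the unit circle at the largest gap between eigenvalues, we can arrange that the eigenvalue differences $\omega_{ab}$ of $H$ satisfy $|\omega_{ab}|\le2\pi(1-1/N)$. In an eigenbasis of $H$, define
$$\tau'_{ab}:=f(\omega_{ab})\,\tau_{ab},\qquad f(\omega):=\frac{(1-e^{-t})(t+\mathrm i\omega)}{t\,(1-e^{-t-\mathrm i\omega})}.$$
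Then $\tau'$ is Hermitian with trace one. Solving the linear equation entry by entry gives $T=\exp(-\mathrm i\,\mathrm{ad}_H+tR_{\tau'})$. It remains to show that $\tau'\ge0$.

With $x=t/2$ and $y=\omega/2$, where $0<|y|<\pi$, we claim that
$$|f(\omega)|^2=\frac{1+y^2/x^2}{1+\sin^2y/\sinh^2x}\le\frac{y^2}{\sin^2y}.$$
The inequality is equivalent to $x^{-2}-\sinh^{-2}x\le\sin^{-2}y-y^{-2}$. By the partial fraction expansion of $\sin^{-2}$, this reads
$$\sum_{n\ne0}\mathrm{Re}\,(n\pi+\mathrm ix)^{-2}\le\sum_{n\ne0}(n\pi+y)^{-2}.$$
The left side is at most $\sum_{n\ne0}(n\pi)^{-2}$, and by convexity the right side is at least this sum. This proves the claim.

Since $y/\sin y$ increases on $(0,\pi)$, we obtain $|f(\omega_{ab})|\le\pi(1-1/N)/\sin(\pi/N)$. As $f(0)=1$, it follows that $\|\tau'-\frac1N\mathbb 1_N\|_2\le1/\sqrt{N(N-1)}$. A traceless Hermitian matrix $Y$ has no eigenvalue below $-\sqrt{(N-1)/N}\,\|Y\|_2$. Hence $\tau'\ge0$. □

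*Proof of Theorem 4(d).* The bound $\varrho_2=\sqrt2/\pi$ corresponds to Bloch radius $2/\pi$. Suppose $\overline{\mathbf P}_\Sigma\subseteq\mathbf{TIM}$. By (b) and a conjugation, $D=\gamma R_\sigma$ with $\sigma=\frac12(\mathbb 1_2+\nu\sigma_x)$, and we may assume $\nu>0$. The weights occurring in $D$ are $0$ and $\pm\alpha$, where $\alpha=e_1-e_2$.

Apply Lemma 4.1 with $\theta_1-\theta_2=\vartheta\in(0,\pi)$. Since $D_\alpha\ne0$, the numbers $\langle\alpha,\theta^\epsilon\rangle$ are bounded. Along a subsequence they converge to some $\omega\in\vartheta+2\pi\mathbb Z$, and $B^\epsilon\to B\in\mathfrak w^{LK}$. As $g(\pm2\omega)\ne0$, we find
$$B_0=D_0,\qquad B_{\pm\alpha}=D_{\pm\alpha}/g(\pm\omega),\qquad B_{\pm2\alpha}=0.$$
Thus $B=\gamma R_\tau$, where $\tau$ has Bloch radius $\nu/|g(\omega)|$. Since $\tau\ge0$ and $|\omega|\ge\vartheta$, we get $\nu\le2\sin(\vartheta/2)/\vartheta$. Now let $\vartheta\uparrow\pi$. □

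**Corollary 4.2.** *Let $r=1$, assume (H), and let $D$ be unital. Then $\overline{\mathbf P}_\Sigma\subseteq\mathbf{TIM}$ if and only if $\mathfrak w_\Sigma$ is a Lie semialgebra, that is, if and only if the noise is isotropic depolarising.*

*Proof.* By Theorem 2 and Schur's lemma, $\mathfrak w_\Sigma$ is a semialgebra exactly when $D^\circ$ is a multiple of $R_{\mathbb 1_N/N}$. This is the only unital reset generator, so Theorem 4(b) and (c) apply. □

Without unitality the two properties differ in every dimension. Theorem 4(c) gives controls which move the dissipator, although every reachable channel is time-independent Markovian.

## 5 Examples

**Example 1.** *(Switched Resets)* Let $m=0$, $D_1=R_\sigma$ and $D_2=R_\tau$ for distinct states $\sigma,\tau$. Since $[R_\sigma,R_\tau]=R_\sigma-R_\tau$, Theorem 2(a) shows that $\mathfrak w_\Sigma$ is a semialgebra. It is not relatively invariant, because conjugation by $e^{tR_\sigma}$ fixes $R_\sigma$ and sends $R_\tau$ to $R_\sigma+e^{-t}(R_\tau-R_\sigma)$. Thus the equivalence of (1) and (2) in Theorem 2(b) does not extend to switched noise.

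**Example 2.** *(Singular GKS-Matrix)* Take a qubit with control Hamiltonian $\sigma_z$, no drift Hamiltonian, and Lindblad terms $\sqrt a\,\sigma_x$ and $\sqrt b\,\sigma_y$, where $a>b>0$. The control moves the dissipator, so $\mathfrak w_\Sigma$ is not a semialgebra.

Consider the unital generators acting on the Bloch vector as $\mathrm{diag}(G,\mathrm{tr}\,G)$ with $G\in\mathfrak{gl}(2,\mathbb R)$. They form a Lie algebra containing $\mathfrak g_\Sigma$, and their GKS-matrices have range in $\mathrm{span}\{\sigma_x,\sigma_y\}$. Hence $(R)$ holds, and all reachable channels near $\mathbb 1$ are time-independent Markovian.

**Example 3.** *(Driven Amplitude Damping)* Take the Hamiltonian $\frac12\sigma_z+u(t)\sigma_x$ and the single Lindblad term $\sqrt\gamma\,\sigma_-$. Rotations about the $x$-axis move the line $\mathbb C\sigma_-$, so $(R)$ fails.

For constant $u\ne0$, a traceless Hamiltonian whose generator commutes with $D+uA_1$ is proportional to both $\sigma_z$ and $\frac12\sigma_z+u\sigma_x$, so it vanishes. By Theorem 3(b), for every amplitude there is a piecewise constant waveform which admits no Floquet Lindbladian, on any branch, at all sufficiently high frequencies. For harmonic driving of the same model, a Floquet Lindbladian was found numerically at high frequency [13, 14]. That conclusion therefore depends on the waveform.

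## Outlook

Theorem 1 settles the problem for principal logarithms near the identity. Three questions beyond it are left open here. We have not determined when other branches can compensate for a failure of $(R)$, if neither (H) with $r=1$ nor the symmetry hypothesis of Theorem 3(b) holds. For $N\ge3$, we do not know the exact set of admissible reset states in Theorem 4. Finally, we have not characterised the inclusion $\overline{\mathbf P}_\Sigma\subseteq\mathbf{TIM}$ for switched noise or without condition (H).
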